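# RANDOMISED STOPPING WITH A PERSISTENT ERROR: AN EXACT SOLUTION IN CONTINUOUS TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the randomised stopping model of Hobson and Zeng an agent compares, with a multiplicative error, the payoff from stopping and the true value of continuing under her own imperfect rule. The error is redrawn at every opportunity, and the model degenerates as opportunities become frequent unless the rule is rescaled. We solve the problem in which the error is drawn once and persists. The discounted payoff may be any continuous, non-negative process which has an integrable supremum, vanishes at time zero and at infinity, and has a continuous, positive Snell envelope. The error has a positive continuous density with increasing generalised failure rate. We show that the continuous-time feedback problem has exactly one continuous solution, which we give in closed form. Its value is a fraction $\kappa$ of the optimal stopping value, where $\kappa$ depends on the law of the error but not on the stopping problem. For the error law of Hobson and Zeng, $\kappa=e^{1+\sqrt2}/(14+10\sqrt2)\approx0.397$. The Poisson constrained problem has a weak solution at every rate, and all such solutions converge to the explicit one as the rate increases, with no rescaling of the rule.

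*Keywords:* Randomised stopping; optimal stopping; Snell envelope; Poisson constrained stopping; stochastic choice

*2020 Mathematics Subject Classification:* Primary 60G40; Secondary 60G44, 91B06

## 1. Introduction

The theory of optimal stopping predicts that two agents who face the same problem and see the same history will act at the same moment. Experimental subjects behave differently. They stop at different levels in repetitions of one task, and often at a level which they have already declined, see Strack and Viefers [16]. One explanation is that they measure the alternatives with error, so that the decision is a random function of the payoff from stopping and the value of continuing.

Strack and Viefers take the value of continuing from the optimal stopping problem. Hobson and Zeng [8] introduced a sophisticated agent, for whom it is the true value of her own error-prone behaviour, much as in the quantal response equilibria of McKelvey and Palfrey [13]. The value then determines the rule, and the rule determines the value. Their agent may stop at the event times of a Poisson process, and makes a fresh error at each of them.

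The aim of [8] is a model in continuous time, and here there is an obstacle. An agent who makes many independent errors soon makes a large one, so in the limit of frequent opportunities she stops as soon as the payoff is positive. Hobson and Zeng avoid this by biasing the rule towards continuing, by a factor proportional to the Poisson rate. They obtain a closed form for the linear payoff, where immediate stopping is optimal. For the call, the passage to the limit is formal and the solution is numerical.

We keep the sophisticated agent, the multiplicative error and the Poisson opportunities, but we draw the error only once. This introduces selection. An agent who has not yet stopped is likely to be one who undervalues stopping, and this changes the value of continuing. The value therefore depends on its own past as well as on the future payoff. The ordinary differential equation of [8] is replaced by a path-dependent forward–backward problem.

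Our first result is that in continuous time this problem can be solved exactly, with no Markov assumption. We need a continuous payoff which vanishes at infinity, mild conditions on its supremum and Snell envelope, and a monotone hazard condition on the error (Hypotheses 1 and 2). If immediate stopping is not optimal there is then a unique continuous solution, and it is an explicit functional of the Snell envelope. There is one critical value of the error at which the agent stops optimally. If the payoff starts at zero, she obtains the same fraction of the optimal value in every stopping problem. With the error law of [8] the fraction is about 0.397 and, given that the optimal time is finite, she stops too early with probability exactly $1/\sqrt2$.

Our second result derives this solution from the Poisson model. The Poisson problem has a solution at every rate, on an extension of the probability space. When the payoff starts at zero, every family of solutions converges to the explicit one as the rate increases, and so do the stopping times. The rule is not rescaled. This is also a selection theorem: the limiting equation has a continuum of discontinuous solutions with higher values, and none of them is a limit of Poisson solutions.

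Optimal stopping at Poisson times was studied by Dupuis and Wang [5], and Lange and Ralph [12] give a general theory of its high-intensity limit. There the values increase with the rate, a property which is lost under randomised rules [8]. The result closest in form to ours is that of De Angelis and Ekström [4], who build a randomised equilibrium of a preemption game from the running maximum of the ratio of the payoff to the single-player value. Their players optimise, and the randomisation is complete by the single-player optimal time. Here it continues afterwards, driven by the compensator of the Snell envelope. Valuations formed from selected outcomes appear in other settings in Esponda [6] and He [7]. Among our tools, the multiplicative decomposition of the Snell envelope is that used by Jamshidian [10], the calculus of running maxima is that of Azéma and Yor [1] and Carraro, El Karoui and Obłój [3], and the existence proof follows the compactness method of Buckdahn, Engelbert and Răşcanu [2].

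## 2. Problem specification

Let $(\Omega,\mathcal F,\mathbb P,\mathbb F=\{\mathcal F_t\})$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_\infty$ countably generated up to null sets. Let $Y$ be the discounted payoff and let $W_t=\operatorname{ess\,sup}_{\sigma\ge t}\mathbb E[Y_\sigma|\mathcal F_t]$ be its Snell envelope. In a Markovian problem $Y_t=e^{-\beta t}g(X_t)$ and $W_t=e^{-\beta t}w(X_t)$.

**Hypothesis 1.** *$Y$ is non-negative, adapted and continuous, $\hat Y=\sup_tY_t$ is integrable, and $Y_t\to Y_\infty=0$ as $t\to\infty$. The process $W$ is continuous and strictly positive on $[0,\infty)$.*

By classical theory [11, Appendix D], $W$ is a supermartingale of class (D) with $W_\infty=0$. The increasing process $\Lambda$ in its Doob–Meyer decomposition is continuous and grows only on $\{Y=W\}$. In particular, continuity of $W$ is automatic in a Brownian filtration. Setting $D=\exp(-\int d\Lambda/W)$ we have

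$$W=LD,\tag{1}$$

where $L$ is a positive continuous local martingale, and $D$ is continuous, starts at 1 and decreases only on $\{Y=W\}$. For a stopping time $\sigma$ put $\sigma^*=\inf\{t\ge\sigma:Y_t=W_t\}$. Since $D$ is constant on $[\sigma,\sigma^*]$,

$$W_\sigma=\mathbb E[Y_{\sigma^*}|\mathcal F_\sigma].\tag{2}$$

We write $\tau^*=\inf\{t:Y_t=W_t\}$ for the first optimal time.

The error is a positive random variable $\zeta$, independent of everything else, with distribution function $F$. Write $\bar F=1-F$ and $H=-\log\bar F$.

**Hypothesis 2.** *$F$ has a positive continuous density on $(0,\infty)$, and $zH'(z)$ is non-decreasing.*

This holds whenever $\log\zeta$ has a positive log-concave density on $\mathbb R$.

Given a positive process $G$, representing the discounted value of continuing, define

$$r_t=Y_t/G_t,\qquad \bar r_t=\sup_{s\le t}r_s .$$

The agent stops at the first opportunity $\tau$ at which $r_\tau\ge\zeta$. She is sophisticated if $G_t=\mathbb E[Y_\tau|\mathcal F_t,\tau>t]$. In terms of the survival process $S_t=\mathbb P(\tau>t|\mathcal F_\infty)$ this is the feedback equation

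$$S_tG_t=\mathbb E\Big[\int_{(t,\infty)}Y_s\,(-dS_s)\,\Big|\,\mathcal F_t\Big],\qquad t\ge0.\tag{3}$$

As in [8], the agent takes her measurements at face value. The valuation is conditional on the market history and on survival, but not on $\zeta$ or on the times of past opportunities. Equivalently, in a large population with independent errors and opportunities, $G_t$ is the mean payoff of those who have not stopped by time $t$.

The solution is expressed through the functions

$$\Phi(z)=\exp\Big(-\int_0^z(u-1)\,dH(u)\Big),\qquad\Psi(z)=z\Phi(z),\qquad R(z)=\bar F(z)\Big(1-\frac1z\Big).$$

They satisfy

$$\frac{z\Psi'(z)}{\Psi(z)}=\frac{z^2R'(z)}{\bar F(z)}=1-z(z-1)H'(z).$$

By Hypothesis 2 the right-hand side has a single zero $z_*$, and $z_*>1$. Both $\Psi$ and $R$ increase strictly up to $z_*$ and then decrease strictly to zero, and $\Psi(0)=0$. Define

$$\kappa=1/\Psi(z_*).$$

Since $(\bar F\Phi)'=-\Psi F'$, we have

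$$\bar F(z)\Phi(z)=\int_z^\infty\Psi\,dF.\tag{4}$$

Taking $z=0$ gives $\mathbb E[\Psi(\zeta)]=1$, so $\kappa<1$.

### 2.1. The base case

In [8] the payoff and the continuation value are multiplied by independent unit exponential variables. Then $\zeta$ is their ratio and $F(z)=z/(1+z)$. We find

$$\Psi(z)=z(1+z)^2e^{-z},\qquad z_*=1+\sqrt2,\qquad F(z_*)=\frac1{\sqrt2},\qquad\kappa=\frac{e^{1+\sqrt2}}{14+10\sqrt2}.$$

## 3. The Poisson and continuous-time formulations

An *extension* is a filtered probability space satisfying the usual conditions whose filtration $\mathbb G$ contains $\mathbb F$, and in which every $\mathbb F$-martingale is a $\mathbb G$-martingale. On an extension $W$ is still of class (D), and (1) and (2) still hold.

Let $(T_n^\lambda)$ be the event times of a Poisson process of rate $\lambda$. We take this process, $\zeta$ and $\mathcal G_\infty$ to be mutually independent.

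**Problem 1. (Poisson formulation.)** *Find an extension and a strictly positive, càdlàg, adapted process $G$ which satisfies (3) with $\mathcal G_t$ in place of $\mathcal F_t$, where $\tau=\min\{T_n^\lambda:r_{T_n^\lambda}\ge\zeta\}$, so that*

$$S_t=\int_0^\infty q_t(z)\,dF(z),\qquad q_t(z)=\exp\Big(-\lambda\int_0^tI_{\{r_s\ge z\}}\,ds\Big).\tag{5}$$

If $\zeta$ were redrawn at each event we would have $S_t=\exp(-\lambda\int_0^tF(r_s)ds)$, and (3) would be the feedback problem of [8].

**Problem 2. (Continuous-time formulation.)** *Find a strictly positive, continuous, $\mathbb F$-adapted process $G$ which satisfies (3), where $\tau=\inf\{t:r_t\ge\zeta\}$, so that $S_t=\bar F(\bar r_t)$.*

Define a continuous, non-decreasing process $\alpha$ by

$$\kappa\Psi(\alpha_t\wedge z_*)=\sup_{s\le t}\frac{Y_s}{W_s},\qquad\kappa\Psi(\alpha_t\vee z_*)=D_t.\tag{6}$$

The two equations are consistent, because $D=1$ up to $\tau^*$ and the supremum equals 1 from $\tau^*$ onwards. The main results are as follows.

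**Theorem 3.1.** *Suppose Hypotheses 1 and 2 hold and $Y_0<W_0$. Then Problem 2 has exactly one solution, namely*

$$G^\infty=\kappa L\,\Phi(\alpha).$$

*Its survival process is $S^\infty=\bar F(\alpha)$ and its stopping time is*

$$\tau^\infty=\begin{cases}\inf\{t:Y_t\ge\kappa\Psi(\zeta)W_t\},&\zeta\le z_*,\\ \inf\{t:D_t\le\kappa\Psi(\zeta)\},&\zeta>z_*.\end{cases}\tag{7}$$

*If $Y_0=0$, then*

$$\mathbb E[Y_{\tau^\infty}]=\kappa W_0,\qquad\mathbb E[Y_{\tau^\infty}|\zeta]=\kappa\Psi(\zeta)W_0,\qquad\mathbb P(\tau^\infty<\tau^*\,|\,\tau^*<\infty)=F(z_*).\tag{8}$$

**Theorem 3.2.** *Under Hypotheses 1 and 2, Problem 1 has a solution for every $\lambda>0$.*

**Theorem 3.3.** *Suppose Hypotheses 1 and 2 hold and $Y_0=0$. For each $\lambda$ let $G^\lambda$ be any solution of Problem 1, with survival process $S^\lambda$ and stopping time $\tau^\lambda$. Then, as $\lambda\to\infty$,*

$$\sup_{t\le T}\big(|G^\lambda_t-G^\infty_t|+|S^\lambda_t-S^\infty_t|\big)\to0\quad\text{in probability, for every }T<\infty.$$

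*If $\tau^\lambda$ and $\tau^\infty$ are defined with the same $\zeta$, then $\tau^\lambda\to\tau^\infty$ in probability in $[0,\infty]$, and $\mathbb E|Y_{\tau^\lambda}-Y_{\tau^\infty}|\to0$. In particular $\mathbb E[Y_{\tau^\lambda}]\to\kappa W_0$.*

The extension may depend on $\lambda$, and each difference is evaluated on the corresponding extension. We do not claim uniqueness at finite $\lambda$, or convergence when $Y_0>0$. The proofs are in Appendices A, B and C.

## 4. Discussion

Throughout this section $Y_0=0$.

### 4.1. The cost of errors

None of the ratios or probabilities in (8) involves the dynamics, the payoff or the discount rate. They are the same for a call on one asset, a basket option and a path-dependent claim, provided Hypothesis 1 holds.

The agent stops at $\tau^*$ when $\zeta=z_*$. Since $z_*>1$, an agent who happens to measure correctly stops too early: her continuation value allows for mistakes which she would not in fact make. The critical error maximises $R$, which is the revenue curve of a monopolist facing a buyer with valuation $1-1/\zeta$, as in Myerson [15].

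Now consider a naive agent, who uses $W$ as her continuation value. If $\zeta>1$ she never stops. If $\zeta\le1$ she stops when $Y=\zeta W$, which is no later than $\tau^*$. By optional sampling her value is $\mathbb E[\zeta;\zeta\le1]\,W_0$. In the base case this is $(\log2-\frac12)W_0\approx0.193\,W_0$, so sophistication more than doubles the value in every problem. In the continuous-time model of [8], by contrast, the numerical results show no uniform ordering of the two values.

### 4.2. Discontinuous solutions

Theorem 3.3 cannot be proved simply by passing to the limit in (3), because without continuity the limiting equation has other solutions. Take $z_1\in(1,z_*)$, and take $z_2>z_*$ with $R(z_2)=R(z_1)$. Define $\tilde\alpha$ and $\tilde G$ by

$$\begin{aligned}
t<\tau^*:&\quad\tilde\alpha_t<z_1,&\Psi(\tilde\alpha_t)&=\Psi(z_1)\sup_{s\le t}Y_s/W_s,&\tilde G_t&=L_t\Phi(\tilde\alpha_t)/\Psi(z_1),\\
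t\ge\tau^*:&\quad\tilde\alpha_t\ge z_2,&\Psi(\tilde\alpha_t)&=\Psi(z_2)D_t,&\tilde G_t&=L_t\Phi(\tilde\alpha_t)/\Psi(z_2).
\end{aligned}$$

The argument of Lemma A.2 gives $\bar r=\tilde\alpha$. It also shows that a survivor with error $z$ expects $L_t\Psi(z)/\Psi(z_1)$ if $z<z_1$, expects $L_t$ if $z\in[z_1,z_2]$, and expects $L_t\Psi(z)/\Psi(z_2)$ if $z>z_2$. By (4), the right-hand side of (3) equals $S_t\tilde G_t+L_t(R(z_1)-R(z_2))I_{\{t<\tau^*\}}=S_t\tilde G_t$.

So $\tilde G$ solves (3), and $\tilde G_0=W_0/\Psi(z_1)>\kappa W_0$. In this solution all agents with errors in $[z_1,z_2]$ stop together at the optimal time. Theorem 3.3 shows that independent Poisson opportunities, however frequent, cannot sustain this coordination.

## 5. Call payoffs

Let $dX_t/X_t=\mu\,dt+\varsigma\,dB_t$ with $\varsigma>0$, let $g(x)=(x-K)^+$, and suppose $\beta>\max(\mu,0)$ and $0<X_0\le K$. Hypothesis 1 holds. Let $\theta>1$ solve $\frac12\varsigma^2\theta(\theta-1)+\mu\theta=\beta$. The optimal threshold is $x^*=\theta K/(\theta-1)$, and $w(x)=(x^*-K)(x/x^*)^\theta$ for $x\le x^*$. By Itô's formula,

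$$D_t=\exp\Big(-\int_0^tk(X_s)\,ds\Big),\qquad k(x)=\frac{(\beta-\mu)x-\beta K}{x-K}\,I_{\{x\ge x^*\}}.$$

The value of the randomised rule is $\kappa(x^*-K)(X_0/x^*)^\theta$, and (7) describes two kinds of behaviour.

If $\zeta<z_*$, the agent exercises when $X$ first reaches the level $x\in(K,x^*)$ at which $g(x)/w(x)=\kappa\Psi(\zeta)$. She uses a threshold rule, with a random threshold which is too low.

If $\zeta>z_*$, she exercises when $\int_0^tk(X_s)ds$ reaches $-\log(\kappa\Psi(\zeta))$. For $\mu=0$ this means waiting until the total time spent above $x^*$ reaches a random level. The times at which $X$ equals its running maximum form a Lebesgue null set. So if she exercises, she almost surely does so below the past maximum, at a price which she has already declined. This is the kind of departure from threshold rules reported in [16].

## Appendix A. Proof of Theorem 3.1

In both problems $S$ is continuous and positive. Write $A=-\log S$ and $U=SG$.

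**Lemma A.1.** *If $G$ solves Problem 1 or Problem 2, then $G\le W$ and $G_t\exp(\int_0^t(r-1)\,dA)$ is a local martingale.*

*Proof.* Integration by parts shows that $S_tW_t+\int_0^tW(-dS)$ is a non-negative local supermartingale. Since $Y\le W$, the right-hand side of (3) is at most $S_tW_t$.

By (3), $U$ is a strictly positive supermartingale. It is therefore bounded away from zero on compact intervals, and $r$ is locally bounded. Since $Y(-dS)=rU\,dA$, equation (3) says that $U+\int rU\,dA$ is a martingale. Hence $U\exp(\int r\,dA)$ is a local martingale, and this is $S_0$ times the stated process. $\square$

**Lemma A.2.** *$G^\infty$ solves Problem 2, with $\bar r=\alpha$. Moreover (7) holds, and so does (8) if $Y_0=0$.*

*Proof.* Put $\bar\rho_t=\sup_{s\le t}Y_s/W_s$. By (6), $\kappa\Psi(\alpha)=\bar\rho D$. Hence $r=Y/G^\infty$ satisfies $r\bar\rho=\alpha Y/W$, and $r=\alpha=0$ when $\bar\rho=0$. So $r\le\alpha$, with equality whenever $Y/W=\bar\rho$. This is the case at time zero and on the supports of $d\bar\rho$ and $dD$. It follows that $\bar r=\alpha$, and (7) is a restatement of $\tau^\infty=\inf\{t:\alpha_t\ge\zeta\}$.

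For $z>\alpha_0$ let $\tau_z=\inf\{t:\alpha_t\ge z\}$. On $[0,\tau_z]$ we have $D\ge\kappa\Psi(z\vee z_*)$, so $L$ is bounded by a constant multiple of $W$. Thus $L$ stopped at $\tau_z$ is a uniformly integrable martingale, whose limit is zero on $\{\tau_z=\infty\}$. On $\{\tau_z<\infty\}$ we have $Y_{\tau_z}=zG^\infty_{\tau_z}=\kappa\Psi(z)L_{\tau_z}$. Therefore

$$\mathbb E[Y_{\tau_z}|\mathcal F_t]=\kappa\Psi(z)L_t\quad\text{on }\{\alpha_t<z\}.\tag{9}$$

Integrating over $z>\alpha_t$ and using (4), the right-hand side of (3) is $\kappa L_t\bar F(\alpha_t)\Phi(\alpha_t)=S^\infty_tG^\infty_t$.

If $Y_0=0$ then $\alpha_0=0$, and (9) at $t=0$ gives the first two identities in (8). The third holds because, on $\{\tau^*<\infty\}$, the process $\alpha$ first reaches $z_*$ at time $\tau^*$. $\square$

**Lemma A.3.** *Every solution $G$ of Problem 2 equals $G^\infty$.*

*Proof.* Here $A=H(\bar r)$, and $r=\bar r$ on the support of $dA$. By Lemma A.1, $M=G/\Phi(\bar r)$ is a positive continuous local martingale. Define

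$$N=M\,\Psi(\bar r\vee z_*).$$

The second factor is non-increasing, so $N$ is a supermartingale. Also $N\ge M\Psi(\bar r)=\bar rG\ge Y$. Hence $N\ge W$.

For the reverse inequality fix $t$, and put $z=\bar r_t\vee z_*$ and $\sigma=\inf\{s\ge t:r_s\ge z\}$. On $[t,\sigma]$ the process $N=M\Psi(z)$ is a local martingale. It is bounded there by an $\mathcal F_t$-measurable multiple of $W$, because $G\le W$. Further, $N_\sigma=Y_\sigma$, both sides being zero if $\sigma=\infty$. So $N_t=\mathbb E[Y_\sigma|\mathcal F_t]\le W_t$.

Thus $N=W$. If $r_0\ge z_*$ then $N_0=Y_0<W_0$, so in fact $r_0<z_*$. Uniqueness of the decomposition (1) now gives

$$M=\kappa L,\qquad\kappa\Psi(\bar r\vee z_*)=D.$$

Finally $Y/L=\kappa r\Phi(\bar r)\le\kappa\Psi(\bar r)$, with equality when $r=\bar r$. Hence $\sup_{s\le t}Y_s/L_s=\kappa\Psi(\bar r_t\wedge z_*)$. The processes $Y/L$ and $Y/W$ have the same running supremum, since they agree up to $\tau^*$ and are bounded by 1. So $\bar r$ satisfies (6), and $G=\kappa L\Phi(\alpha)$. $\square$

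## Appendix B. Proof of Theorem 3.2

*Step 1: truncation.* Define the càdlàg supermartingale

$$\underline G_t=\mathbb E\Big[\int_t^\infty\lambda e^{-\lambda s}Y_sF(Y_s/W_s)\,ds\,\Big|\,\mathcal F_t\Big]\le W_t.$$

It is strictly positive. Indeed, if it vanished at some time then $Y$, and hence $W$, would vanish from that time on.

Let $L^0$ be the Polish space of measurable paths, with convergence in measure for $e^{-t}dt$. For $x\in L^0$ put $r[x]=Y/((x\vee\underline G)\wedge W)$, define $S[x]$ from $r[x]$ by (5), and set

$$\Theta_t(x)=\frac1{S_t[x]}\int_t^\infty Y_s\,(-dS_s[x]).$$

Then $0\le\Theta\le\hat Y$, and $\Theta$ is Lipschitz in $t$ with constant $\lambda\hat Y$.

For almost every $\omega$, $\Theta_t$ is continuous on $L^0$. To see this, let $x^k\to x$. The occupation times in (5) converge for all but countably many $z$, so $S[x^k]\to S[x]$ pointwise. The integrals then converge because $Y$ is continuous and vanishes at infinity.

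Suppose $x$ is a càdlàg adapted process on an extension. Then $\underline G_t\le\mathbb E[\Theta_t(x)|\mathcal G_t]\le W_t$. The lower bound follows from $-\dot S_s\ge\lambda e^{-\lambda s}F(Y_s/W_s)$, and the upper bound is proved as in Lemma A.1. It therefore suffices to find a càdlàg adapted $G$ with

$$G_t=\mathbb E[\Theta_t(G)|\mathcal G_t],\tag{10}$$

since for such a process the truncation has no effect.

*Step 2: finite approximations.* For each dyadic $s$ choose events $B_{s,1},B_{s,2},\ldots$ which generate $\mathcal F_s$ up to null sets. Write $[t]_k=(2^{-k}\lfloor2^kt\rfloor)\wedge k$. Let $\mathcal F^k_t$ be generated by the $B_{s,i}$ with $i\le k$, $2^ks\in\mathbb Z$ and $s\le[t]_k$.

Consider the $\{\mathcal F^k_t\}$-adapted processes $x$ with $x_t=x_{[t]_k}$ and $0\le x_t\le\mathbb E[\hat Y|\mathcal F_t^k]$. They form a compact convex set of finite dimension. The map $x\mapsto(\mathbb E[\Theta_{[t]_k}(x)|\mathcal F^k_t])_{t\ge0}$ sends this set continuously into itself, so by Brouwer's theorem it has a fixed point $G^k$.

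The variables $G^k_t$ are uniformly integrable. By the Lipschitz bound on $\Theta$, the processes $e^{-t}G^k_t$ are quasimartingales with uniformly bounded conditional variation. Such a sequence has a subsequence which converges in law, for the topology of convergence in measure, to a càdlàg process [14, Theorem 4]. A tight sequence in a Polish space has a stably convergent subsequence [9]. So there is a probability measure on $\Omega\times L^0$, with first marginal $\mathbb P$ and càdlàg second coordinate $G$, such that along a subsequence

$$\mathbb E[\phi(\omega,G^k)]\to\mathbb E[\phi(\omega,G)]$$

for every bounded measurable $\phi$ which is continuous in its second argument. By Fatou's lemma the variables $G_t$ are uniformly integrable.

*Step 3: the limit.* Put $\mathcal G^0_t=\mathcal F_t\otimes\sigma(G_s:s<t)$, and let $\mathbb G$ be its right-continuous completion. Fix a dyadic $s$ and an index $j$. Let $\xi$ be bounded and $\mathcal F^j_s$-measurable, and let $\chi$ be a bounded continuous function on $L^0$ which depends only on the path before time $s$. For $k\ge j$ the variable $\xi\chi(G^k)$ is $\mathcal F^k_s$-measurable. Hence, for $\Delta>0$ and bounded $\mathcal F$-measurable $\xi'$,

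$$\mathbb E\Big[\xi\chi(G^k)\int_s^{s+\Delta}\big(G^k_v-\Theta_v(G^k)\big)dv\Big]\to0,\qquad\mathbb E\big[\xi\chi(G^k)\big(\xi'-\mathbb E[\xi'|\mathcal F_s]\big)\big]=0.$$

By stable convergence and uniform integrability, both expectations vanish with $G$ in place of $G^k$. Divide the first by $\Delta$ and let $\Delta\downarrow0$. A monotone class argument then gives

$$\mathbb E[G_s-\Theta_s(G)|\mathcal G^0_s]=0,\qquad\mathbb E[\xi'|\mathcal G^0_s]=\mathbb E[\xi'|\mathcal F_s].$$

Now let $s$ decrease strictly to an arbitrary $t$. The first identity gives (10), and the second shows that $\mathbb F$-martingales are $\mathbb G$-martingales. $\square$

## Appendix C. Proof of Theorem 3.3

We drop the superscript $\lambda$. Define $a=H^{-1}(A)$, so that $S=\bar F(a)$, and put

$$J_t=\int_0^t(r-a)\,dA,\qquad M_t=G_t\exp\Big(\int_0^t(r-1)\,dA\Big),\qquad N=M\,\Psi(a\vee z_*).$$

The process $a$ is continuous and non-decreasing, with $a_0=r_0=0$. By Lemma A.1, $M$ is a positive local martingale and $N$ is a supermartingale. Moreover

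$$G=M\,\Phi(a)\,e^{-J}.\tag{11}$$

In Problem 2 agents stop in the order of their errors, and $J=0$. In Problem 1 the process $J$ measures the departure from this order. We first show that $N$ asymptotically dominates $W$. We then show that $N_0$ cannot asymptotically exceed $W_0$, and finally we propagate this equality forwards in time.

**Lemma C.1.** *If $r\le z$ on $[0,t)$ then $a_t\le z$. Moreover, for almost every $t$ and for every $z>0$,*

$$\dot A_t\ge\lambda\Big(1-\frac{\bar F(r_t)}{\bar F(a_t)}\Big),\qquad\int_0^\infty I_{\{r\le z\}}\,dA\le H(z).\tag{12}$$

*Finally, $J\ge0$.*

*Proof.* If $r\le z$ on $[0,t)$ then $q_t=1$ on $(z,\infty)$, so $S_t\ge\bar F(z)$.

Let $P_t$ be the probability measure $q_t\,dF/S_t$. Then $\dot A_t=\lambda P_t(\zeta\le r_t)$, and the first inequality in (12) follows from $q_t\le1$. Next,

$$\frac d{dt}\log P_t(\zeta>z)=\lambda P_t(\zeta\le r_t)-\lambda P_t(\zeta\le r_t\,|\,\zeta>z).$$

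This is always non-negative, and it equals $\dot A_t$ when $r_t\le z$. Since $P_0(\zeta>z)=\bar F(z)$, integration gives the second inequality. Consequently

$$\int_0^tr\,dA\ge\int_0^{a_t}\Big(A_t-\int_0^tI_{\{r\le z\}}dA\Big)dz\ge\int_0^{a_t}\big(H(a_t)-H(z)\big)dz=\int_0^ta\,dA.\qquad\square$$

**Lemma C.2.** *For $z>1$ let $\nu_z=\inf\{t:r_t>z\}$ and $C_z=e^{(z-1)H(z)}$. Then $a\le z$ and $M\le C_zW$ on $[0,\nu_z]$. Almost surely, for all $t$ and all $z>1$ with $z\ge\bar r_t$,*

$$zG_t\le W_t\exp\big((z-1)(H(z)-H(a_t))\big).\tag{13}$$

*Proof.* The first bounds follow from Lemma C.1, the definition of $M$ and $G\le W$. So $M$ stopped at $\nu_z$ is a uniformly integrable martingale, whose limit is zero on $\{\nu_z=\infty\}$. On $\{t<\nu_z\}$ this gives

$$G_t=\mathbb E\Big[G_{\nu_z}\exp\Big(\int_t^{\nu_z}(r-1)dA\Big)I_{\{\nu_z<\infty\}}\Big|\mathcal G_t\Big].$$

Here $G_{\nu_z}\le Y_{\nu_z}/z$, and the exponent is at most $(z-1)(H(z)-H(a_t))$. This proves (13) for rational $t$ and $z$ with $t<\nu_z$. The general case follows by taking limits from above. $\square$

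**Lemma C.3.** *As $\lambda\to\infty$, $\sup_t(W_t-N_t)^+\to0$ in probability.*

*Proof.* Put $G'=M\exp(-\frac12\int r\,dA)$. Then $G'+\frac12\int rG'\,dA$ is a non-negative local martingale starting from $G_0\le W_0$. By (12), $G/G'=\exp(\int(1-r/2)dA)\le e^{H(2)}$. Hence

$$\mathbb E\int_0^\infty Y\,dA=\mathbb E\int_0^\infty rG\,dA\le2e^{H(2)}W_0.\tag{14}$$

Fix $\epsilon>0$. By Hypothesis 2, $H((1+\epsilon)z+\epsilon)-H(z)$ is bounded away from zero for $z\ge0$. So by (12) there is $c_\epsilon>0$ such that $\dot A\ge c_\epsilon\lambda$ when $r>(1+\epsilon)a+\epsilon$. At all other times

$$Y=rG\le N^\epsilon:=(1+\epsilon)N+\epsilon W,$$

because $G\le W$ and, by (11), $aG\le M\Psi(a)\le N$. With (14) this gives

$$\mathbb E\int_0^\infty(Y_t-N^\epsilon_t)^+dt\le K_\epsilon/\lambda,$$

where $K_\epsilon$ does not depend on $\lambda$.

Let $\sigma$ be a stopping time, and set all processes to zero at infinity. Since $N^\epsilon$ is a non-negative supermartingale, $N^\epsilon_\sigma\ge\mathbb E[N^\epsilon_{\sigma^*+v}|\mathcal G_\sigma]$ for $v\ge0$. Average over $v\in[0,\Delta]$ and use (2). Since $(W-N)^+\le(W-N^\epsilon)^++2\epsilon W$, we obtain

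$$\mathbb E(W_\sigma-N_\sigma)^+\le\mathbb E\sup_{|s-t|\le\Delta}|Y_s-Y_t|+\frac{K_\epsilon}{\lambda\Delta}+2\epsilon W_0.$$

By Hypothesis 1 the first term on the right tends to zero with $\Delta$. So the left-hand side tends to zero as $\lambda\to\infty$, uniformly in $\sigma$. Apply this to the first time at which $W-N$ exceeds a given positive level. $\square$

The next lemma holds path by path. It is the step which excludes the jumps of Section 4.2. Write $y=Y/M$.

**Lemma C.4.** *For every $\epsilon\in(0,1)$ there is $\delta>0$, and for every $\Delta>0$ there is $\lambda_0=\lambda_0(\epsilon,\Delta)$, with the following property. Suppose $\lambda\ge\lambda_0$, $T<\infty$, $a_T\le z_*$, and*

$$y_v\le y_s+\delta\qquad\text{whenever }0\le s\le v\le T\text{ and }v-s\le\Delta.\tag{15}$$

*Then $r\le a+\epsilon$ on $[0,T]$.*

*Proof.* Let $u=U/M=\exp(-\int r\,dA)$. Then $r=yS/u$ and $du=y\,dS$. Suppose the conclusion fails, and let $t\le T$ be the first time at which $r_t\ge a_t+\epsilon$. On $[0,t]$ we have $u\ge c:=e^{-(z_*+1)H(z_*)}$.

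By (12), on $[0,T]$ the rate $\dot A$ is at least a $\delta$-dependent positive multiple of $\lambda$ whenever $r>a+\delta$. Since $A_T\le H(z_*)$, for large $\lambda$ the set of such times has measure less than $\Delta$. Recalling that $r_0=0$, we can find $s\in[(t-\Delta)^+,t]$ with $r_s\le a_s+\delta$.

Put $\hat y=y_s+\delta$ and $\delta'=\delta(1+1/c)$. Then $\hat yS_s/u_s\le a_s+\delta'$. By (15), $y\le\hat y$ on $[s,t]$, so $u_t\ge u_s-\hat y(S_s-S_t)$. Therefore

$$\frac{S_t}{a_t+\epsilon}\ge\frac{S_t}{r_t}=\frac{u_t}{y_t}\ge\frac{u_t}{\hat y}\ge\frac{S_s}{a_s+\delta'}-S_s+S_t,$$

that is,

$$\bar F(a_t)\Big(1-\frac1{a_t+\epsilon}\Big)\le\bar F(a_s)\Big(1-\frac1{a_s+\delta'}\Big).\tag{16}$$

For $\delta$ small enough, depending only on $\epsilon$ and $F$, no pair $0\le a_s\le a_t\le z_*$ satisfies (16). Otherwise we could let $\delta\to0$ and extract limits $b\le b'$ of such pairs. The left-hand side is bounded below, so $b>0$. Then (16) gives $R(b')<R(b)$, although $R$ is increasing on $(0,z_*]$. $\square$

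The following estimate is a standard use of Azéma–Yor processes [1, 3].

**Lemma C.5.** *Let $m$ be a càdlàg martingale with values in $[0,C]$, and let $\gamma>0$. Conditionally on the initial $\sigma$-field, the probability that $m_v\ge m_s-\gamma$ for all $s\le v$ is at least $e^{-C/\gamma}$.*

*Proof.* By right-continuity it suffices to treat a finite set of times containing zero. Let $\bar m$ be the running maximum over this set, let $\phi(x)=e^{x/\gamma}$, and put $V_k=\phi(\bar m_k)+\phi'(\bar m_k)(m_k-\bar m_k)$. By convexity $V_{k+1}\ge V_k+\phi'(\bar m_k)(m_{k+1}-m_k)$, so $V$ is a submartingale. We have $V_0\ge1$ and $V\le e^{C/\gamma}$, while $V<0$ when $\bar m-m>\gamma$. Stop at the first such time. $\square$

Now define

$$m=\frac M{\kappa L},\qquad\rho=\frac YL\in[0,1].$$

By (11),

$$\rho=\kappa my=\kappa m\,r\,\Phi(a)\,e^{-J}.\tag{17}$$

For $n>W_0$ let $\vartheta_n=n\wedge\inf\{t:L_t\ge n\}$, and let $\mathbb Q_n$ have density $L_{\vartheta_n}/W_0$ with respect to $\mathbb P$. The two measures agree on $\mathcal G_0$. Under $\mathbb Q_n$, the process $m$ stopped at $\vartheta_n$ is a non-negative supermartingale. By Lemma C.2, $m\le C_zD/\kappa$ on $[0,\nu_z]$, so $m$ stopped at $\nu_z\wedge\vartheta_n$ is a bounded $\mathbb Q_n$-martingale.

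**Lemma C.6.** *As $\lambda\to\infty$, $m_0\to1$ in probability.*

*Proof.* Since $m_0=N_0/W_0$, Lemma C.3 gives $(1-m_0)^+\to0$. Suppose that for some $\eta>0$ we have $\mathbb P(m_0\ge1+2\eta)\ge\eta$ for arbitrarily large $\lambda$.

Choose $0<\epsilon<\min(1,z_*-1)$ with $(1+\eta)e^{-\epsilon H(z_*)}>1$, and take $\delta$ from Lemma C.4. Put

$$\gamma=\min(\eta,\kappa\delta/2),\qquad\nu=\nu_{z_*},\qquad C=C_{z_*}/\kappa,\qquad p=\eta e^{-C/\gamma}.$$

By Lemma C.5 the event

$$E=\{m_0\ge1+2\eta,\ \ m_v\ge m_s-\gamma\text{ for all }s\le v\le\nu\wedge\vartheta_n\}$$

has $\mathbb Q_n(E)\ge p$. On $E$ we have $m\ge1+\eta$ up to time $\nu\wedge\vartheta_n$.

On $E\cap\{\nu>\vartheta_n\}$ it follows that $D_{\vartheta_n}\ge1/C$. But

$$\mathbb Q_n(D_{\vartheta_n}\ge1/C)\le C\,\mathbb E[W_{\vartheta_n}]/W_0\to0\qquad(n\to\infty).$$

Fix $n$ so that this bound is less than $p/3$. Then fix $\Delta$ so that, with $\mathbb Q_n$-probability more than $1-p/3$, the process $\rho$ varies by at most $\gamma$ on every subinterval of $[0,\vartheta_n]$ of length at most $\Delta$. None of these choices depends on $\lambda$.

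Hence, for arbitrarily large $\lambda$, there is positive probability that $E$ occurs, that $\nu\le\vartheta_n$, and that $\rho$ has this modulus. On such a path, for $s\le v\le\nu$ with $v-s\le\Delta$,

$$\kappa(y_v-y_s)=\frac{\rho_v-\rho_s}{m_v}+\rho_s\frac{m_s-m_v}{m_sm_v}\le2\gamma\le\kappa\delta.$$

For large $\lambda$, Lemma C.4 gives $r\le a+\epsilon$ on $[0,\nu]$, so $J_\nu\le\epsilon H(z_*)$. Since $r_\nu\ge z_*$, we also have $1<z_*-\epsilon\le a_\nu\le z_*$. As $\Phi$ decreases on $[1,\infty)$, (17) gives

$$\rho_\nu\ge\kappa(1+\eta)z_*\Phi(z_*)e^{-\epsilon H(z_*)}=(1+\eta)e^{-\epsilon H(z_*)}>1.$$

This contradicts $\rho\le1$. $\square$

*Proof of Theorem 3.3.* Work along a sequence $\lambda\to\infty$. Fix $n$, and write $\vartheta=\vartheta_n$ and $\mathbb Q=\mathbb Q_n$. We write $o(1)$ for a process which tends to zero in probability, uniformly on the interval under discussion. This has the same meaning under $\mathbb P$ and $\mathbb Q$, since the density is positive and does not depend on $\lambda$.

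Put $\tilde D=\kappa\Psi(a\vee z_*)\le1$. Since $W$ is positive and continuous, Lemma C.3 gives

$$\frac NW=\frac{m\tilde D}D\ge1-o(1)\qquad\text{on }[0,\vartheta].\tag{18}$$

*Step 1: before the optimal time.* On $[0,\tau^*\wedge\vartheta]$ we have $D=1$, so $m\ge1-o(1)$. For a stopping time $\sigma\le\tau^*\wedge\vartheta$, the supermartingale property gives

$$\mathbb E^{\mathbb Q}|m_\sigma-1|\le\mathbb E^{\mathbb Q}[m_0]-1+2\,\mathbb E^{\mathbb Q}(1-m_\sigma)^+.$$

This tends to zero uniformly in $\sigma$, by Lemma C.6 and the bound $m_0\le1/\kappa$. Hence $m=1+o(1)$ and $y=\rho/\kappa+o(1)$ on this interval.

Let $\sigma_1=\tau^*\wedge\vartheta\wedge\inf\{t:a_t=z_*\}$. Since $\rho$ is continuous and does not depend on $\lambda$, Lemma C.4 gives $r\le a+o(1)$, and hence $J=o(1)$, on $[0,\sigma_1]$.

If $\sigma_1<\vartheta$, then either $a_{\sigma_1}=z_*$ or $\rho_{\sigma_1}=1$. In the second case (17) gives $\kappa\Psi(a_{\sigma_1})\ge1-o(1)$. In both cases

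$$a\ge z_*-o(1)\qquad\text{on }(\sigma_1,\vartheta].\tag{19}$$

*Step 2: agents stop in order.* By the maximal inequality, $\sup_{t\le\vartheta}m_t$ is bounded in probability. By (18) so is $1/\tilde D_\vartheta$, and therefore so are $a_\vartheta$ and $A_\vartheta$. From (11) and (19),

$$N=(1+o(1))\,aGe^J\qquad\text{on }(\sigma_1,\vartheta].\tag{20}$$

Since $Y\le W$, (18) and (20) give $r\le(1+\epsilon_\lambda)ae^J$ on this interval, for random variables $\epsilon_\lambda\ge0$ which tend to zero in probability. As long as $J\le1$, it follows that $dJ\le a_\vartheta(2J+3\epsilon_\lambda)\,dA$. By Gronwall's inequality, until $J$ reaches 1,

$$J\le(J_{\sigma_1}+3\epsilon_\lambda a_\vartheta A_\vartheta)\,e^{2a_\vartheta A_\vartheta}=o(1).$$

Hence $J=o(1)$ and $r\le a+o(1)$ on all of $[0,\vartheta]$. Since $a\le\bar r$,

$$J=o(1),\qquad\bar r=a+o(1)\qquad\text{on }[0,\vartheta].\tag{21}$$

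*Step 3: $N$ converges to $W$.* On $(\sigma_1,\vartheta]$ apply (13) with $z=\bar r_t\vee z_*$, which equals $a_t+o(1)$ by (19) and (21). We obtain $aG\le(1+o(1))W$, and so $N\le(1+o(1))W$ by (20). On $[0,\sigma_1]$ we have $N/W=m=1+o(1)$. Together with (18), this shows that

$$m=V+o(1)\quad\text{on }[0,\vartheta],\qquad\text{where }V=D/\tilde D.$$

*Step 4: the martingale parts converge.* Fix $z>z_*$ and let $\sigma_2=\nu_z\wedge\vartheta$. On $[0,\sigma_2]$ the process $m$ is a bounded $\mathbb Q$-martingale, and $V$ is continuous and bounded, with bounded total variation. All these bounds are independent of $\lambda$. Put $Z=m-V$. By Itô's formula and bounded convergence,

$$\mathbb E^{\mathbb Q}(m_{\sigma_2}-m_0)^2=\mathbb E^{\mathbb Q}\Big[Z_{\sigma_2}^2-Z_0^2+2\int_0^{\sigma_2}Z\,dV\Big]\to0.$$

Doob's inequality and Lemma C.6 give $m=1+o(1)$ on $[0,\sigma_2]$. Since $\bar r_\vartheta$ is bounded in probability and $z$ is arbitrary,

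$$m=1+o(1),\qquad\kappa\Psi(a\vee z_*)=D+o(1)\qquad\text{on }[0,\vartheta].\tag{22}$$

*Step 5: identification.* By (17), (21) and (22), $\rho=\kappa r\Phi(\bar r)+o(1)$. For any path, $\sup_{s\le t}r_s\Phi(\bar r_s)=\sup_{s\le t}\Psi(\bar r_s)$, as is seen by choosing times at which $r$ approaches its running supremum. Using (21), the continuity of $a$ and $a_0=0$,

$$\sup_{s\le t}\frac{Y_s}{W_s}=\sup_{s\le t}\rho_s=\kappa\sup_{s\le t}\Psi(a_s)+o(1)=\kappa\Psi(a_t\wedge z_*)+o(1).$$

Compare this and (22) with (6). Each branch of $\Psi$ has a continuous inverse, so $a=\alpha+o(1)$. Therefore $S=S^\infty+o(1)$ and, by (11), $G=G^\infty+o(1)$ on $[0,\vartheta_n]$. Since $\vartheta_n\to\infty$, this proves the first assertion.

Finally fix $t$. The event $\{\tau^\lambda>t\}$ contains $\{\zeta>\bar r_t\}$, and their difference has probability $\mathbb E[\bar F(a_t)-\bar F(\bar r_t)]\to0$. Also $\{\tau^\infty>t\}=\{\zeta>\alpha_t\}$, and $\bar r_t-\alpha_t\to0$ in probability. So for every $t$ the symmetric difference of $\{\tau^\lambda>t\}$ and $\{\tau^\infty>t\}$ has probability tending to zero. Hence $\tau^\lambda\to\tau^\infty$ in probability in $[0,\infty]$. Since $Y$ is continuous on $[0,\infty]$ and dominated by $\hat Y$, we conclude that $\mathbb E|Y_{\tau^\lambda}-Y_{\tau^\infty}|\to0$. $\square$
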